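# On the Choice of Rows in Structurally Orthogonal Matrices: O(k) Fourier Samples and a Critical Sampling Ratio for LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether uniform random selection is the best way to undersample an orthogonal transform when the decoder is LASSO or its noiseless limit, basis pursuit. It is not, even for supports with no structure. For every $N$ and $k$, we construct a random set of $O(k)$ rows of the $N$-point discrete Fourier transform (DFT) from which basis pursuit recovers any fixed $k$-sparse complex vector with probability at least $0.9$. There is no logarithmic factor, recovery is stable, and one fixed set of this size serves almost all supports. In the real setting, we then determine when the Donoho–Tanner threshold is locally optimal against correlations between columns. Its leading change is quartic and reverses sign at the sampling ratio $\alpha_c\approx0.130$. Below this ratio, a row-orthonormal matrix with two sampling rates has mean squared error $O(\sigma_0^2)$ in a region where Haar and Gaussian matrices have an error floor.

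## I. Introduction

Many sensing systems observe a $k$-sparse vector $x^0$ of length $N$ through $M<N$ measurements
$$y=Ax^0+\sigma_0w,\tag{1}$$
where $w$ is standard Gaussian noise. The usual estimator is LASSO,
$$\hat x\in\operatorname*{argmin}_x\Big\{\frac1\lambda\|y-Ax\|_2^2+\|x\|_1\Big\}.\tag{2}$$
Its noiseless form, basis pursuit (BP), minimizes $\|x\|_1$ subject to $Ax=Ax^0$.

Wen, Zhang, Wong, Chen and Yuen [1] asked how the choice of $A$ affects the typical performance of (2), with matrices built from fast transforms in mind. Using the replica method, they compared arrays of independent truncated Haar matrices. The smallest mean squared error (MSE) belonged to their "Type-A" matrix, a random selection of rows of one orthonormal matrix. All of their ensembles select rows uniformly, which leaves open whether uniform selection is itself the right choice.

Much of the evidence suggests that it is. For Gaussian matrices, BP has a sharp threshold [2], [3], of order $k\log(N/k)$ for sparse signals. Chen et al. [4] recently proved that the same threshold holds whenever the projection onto the row space is sufficiently spread out. This covers the uniformly subsampled DFT, and they also designed a fixed set of Fourier rows that attains the threshold. For an arbitrary fixed signal, the classical guarantee is $O(k\log N)$ random Fourier samples [5]. Spatial coupling, which helps Bayesian decoders, was found not to help BP [6], [7]. A replica study of correlated columns reported only a slight shift of the threshold [8], and the improvement in [9] requires a modified decoder.

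It is known that BP needs no logarithm if the signal is nonnegative [10] or if its spikes are separated by a fixed fraction of $N/k$ [11]. For arbitrary signs and typical supports, the closest published result is that of Barvinok, Lee and Novik [12]. They construct centrally symmetric polytopes of dimension $k^{1+o(1)}$, with arbitrarily many vertices, in which most sets of $k$ vertices span faces.

This paper makes the following contributions.

- We show that $O(k)$ suitably chosen DFT rows suffice for BP, for every length $N$ and every fixed signal. No scrambling, separation or sign assumption is needed. The order is optimal, since $k$ rows are necessary.
- We compute how weak correlations between columns move the Donoho–Tanner threshold. They hurt above the sampling ratio $\alpha_c\approx0.130$ and help below it.
- Below $\alpha_c$, we realize the gain with a structurally orthogonal matrix. It has the same singular values as a Type-A matrix, yet its MSE is smaller by an unbounded factor at low noise.
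- As the signal density tends to one, we show that no matrix improves on the Donoho–Tanner threshold to leading order.

Section II defines the matrices, and Section III states the two main theorems. Section IV draws their consequences for LASSO, and Section V concludes. The longer proofs are in the appendices.

*Notations.* We write $\mathbb Z_N$ for the integers modulo $N$, and $h_S$ for the restriction of $h$ to $S$. The standard real Gaussian density and tail are $\varphi$ and $\mathsf Q$. The norm $\|f\|_{C^m}$ is the largest supremum of the modulus of a partial derivative of order at most $m$. Positive constants $c,C$ may change from line to line. "W.h.p." means with probability tending to one as $N\to\infty$.

## II. Problem Formulation

BP *recovers* $x^0$ if $x^0$ is its unique solution. We put $\mathsf{mse}=N^{-1}\|\hat x-x^0\|_2^2$ and $\alpha=\lim M/N$. When the signal is random, it follows the Bernoulli–Gaussian model of [1]: its entries are independent, standard Gaussian with probability $\rho$ and zero otherwise. We use three families of matrices.

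*Partial DFT matrices (complex).* For $\Omega\subset\mathbb Z_N$, the matrix $F_\Omega$ has entries $N^{-1/2}e^{-2\pi\mathrm i mj/N}$, with $m\in\Omega$ and $j\in\mathbb Z_N$.

**Definition 1.** The set $\Omega$ *certifies* $S\subset\mathbb Z_N$ *with margin* $\gamma\in(0,1)$ if
$$\|h_S\|_1\le(1-\gamma)\|h_{S^c}\|_1+\sqrt N\,\|F_\Omega h\|_2\qquad\text{for all }h\in\mathbb C^N.\tag{3}$$

This is a robust null space property. It gives $\|h_S\|_1<\|h_{S^c}\|_1$ for every nonzero null vector, so BP recovers every vector supported in $S$.

*Correlated Gaussian matrices (real).* Let $N=Ln$ with $L$ fixed, and let $G$ be a positive definite $L\times L$ matrix. The rows of $A$ are independent centered Gaussian vectors with covariance $G\otimes I_n$.

*Butterfly matrices (real).* Let $N=2n$ and
$$A=\frac1{\sqrt2}\begin{bmatrix}U_+&U_+\\U_-&-U_-\end{bmatrix},\tag{4}$$
where $U_\pm$ consist of $\lfloor\alpha_\pm n\rfloor$ rows of two independent $n\times n$ Haar orthogonal matrices. Then $AA^T=I$ and $\alpha=(\alpha_++\alpha_-)/2$.

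The benchmark in the real setting is the Donoho–Tanner threshold
$$\delta(\rho)=\min_{\tau>0}\big\{\rho(1+\tau^2)+(1-\rho)\,\mathbb E(|g|-\tau)_+^2\big\},\qquad g\sim\mathcal N(0,1).\tag{5}$$
We write $\delta$ for this value and $\tau$ for the minimizer.

## III. Analytical Results

We first explain why the logarithm can be removed. BP succeeds when the row space contains a *certificate*: a vector that equals the phases of $x^0$ on the support and has modulus below one elsewhere. For incoherent columns, these $N-k$ inequalities act as separate constraints, and this produces the logarithm.

We instead place the indices on a rank-one lattice in a torus of fixed dimension $D$, so that Fourier rows become smooth functions. One condition on a second derivative then handles all indices near a spike. Two spikes at a small distance $r$ need a correction whose cost is a fixed power of $1/r$. Only a fraction of about $r^D$ of the spikes have such a neighbor, so the total cost is $O(k)$ once $D$ is large.

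Interpolating values and gradients is an idea from super-resolution [11]. Isolating spikes in successive rounds by windows and random aliasing is borrowed from sparse Fourier algorithms [13]. Here those rounds occur only in the proof.

**Theorem 1.** *For every $\varepsilon>0$ there are $C,c>0$ such that the following holds for all $1\le k\le N$, with margin $\gamma=\frac12(k/N)^{\varepsilon}$.*

*(a) There is a random set $\Omega\subset\mathbb Z_N$ with $|\Omega|\le Ck$ that certifies each fixed set of at most $k$ indices with probability at least $0.9$.*

*(b) There is a fixed set $\Omega\subset\mathbb Z_N$ with $|\Omega|\le Ck$ that certifies all but a fraction $Ck^{-c}$ of the sets of $k$ indices.*

*Proof:* See Appendix A. ∎

Property (3) survives the addition of rows. Hence the union of $r$ independent copies in (a) fails with probability at most $10^{-r}$.

The constant in Theorem 1 is large, so the gain it guarantees appears only for very sparse signals. The next result finds the density at which incoherent designs stop being locally optimal. Define
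$$\kappa(\rho)=\delta^2\tau^2\Big(1-\delta-\frac{\tau^2}3\Big).\tag{6}$$

**Theorem 2.** *Fix $L\ge2$ and $\rho\in(0,1)$.*

*(a) For each $G$, the correlated Gaussian ensemble has a threshold $\delta_G(\rho)$. BP succeeds w.h.p. if $\alpha>\delta_G(\rho)$ and fails w.h.p. if $\alpha<\delta_G(\rho)$.*

*(b) Let $B$ be symmetric with zero diagonal, and let $\Lambda$ range over positive diagonal matrices of column gains. As $B\to0$,*
$$\min_\Lambda\ \delta_{\Lambda(I+B)\Lambda}(\rho)=\delta(\rho)+\frac{\kappa(\rho)}{4L}\sum_{p\ne q}B_{pq}^4+O(\|B\|^5).\tag{7}$$

*(c) There is $\rho_c\in(0,1)$ such that $\kappa(\rho)<0$ for $\rho<\rho_c$ and $\kappa(\rho)>0$ for $\rho>\rho_c$. It corresponds to the unique positive root $\tau_c$ of*
$$\tau^2+\frac{2\tau\varphi(\tau)}{1-2\mathsf Q(\tau)}=3,\tag{8}$$
*and $\alpha_c:=\delta(\rho_c)=1-\tau_c^2/3$.*

*Proof:* See Appendix B. ∎

Numerically, $\tau_c\approx1.615$, $\rho_c\approx0.027$ and $\alpha_c\approx0.130$. For $\rho>\rho_c$, the i.i.d. design is a local minimizer of $\delta_G$ for every $L$. For $\rho<\rho_c$, *every* sufficiently weak nonzero correlation pattern beats it once the gains are tuned.

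## IV. Discussions

### A. Partial DFT Matrices

**Corollary 1.** *If $\Omega$ certifies $S$ with margin $\gamma$ and $A=F_\Omega$, then for every $x^0\in\mathbb C^N$ and $\lambda>0$,*
$$\|\hat x-x^0\|_1\le\frac2\gamma\Big(2\|x^0_{S^c}\|_1+\frac{(\sigma_0\|w\|_2+\lambda\sqrt N)^2}{\lambda}\Big).$$

*Proof:* Put $h=\hat x-x^0$. Multiplying (3) by $1+\gamma/2$ and rearranging gives
$$\tfrac\gamma2\|h\|_1\le\|h_{S^c}\|_1-\|h_S\|_1+2\sqrt N\|Ah\|_2 .$$
By the triangle inequality, $\|h_{S^c}\|_1-\|h_S\|_1\le\|\hat x\|_1-\|x^0\|_1+2\|x^0_{S^c}\|_1$. Now apply Lemma 1 of Appendix D. ∎

Consider the complex Bernoulli–Gaussian model with $\rho\le1/2$, and let $k=\lceil2\rho N\rceil$. W.h.p. the support can be enlarged to a uniformly random $k$-set. Theorem 1(b) therefore gives exact noiseless recovery at a sampling ratio $O(\rho)$. With $\lambda=\sigma_0$, the mean absolute error is $O(\rho^{-\varepsilon}\sigma_0)$ w.h.p. Uniformly selected rows of the same transform need a ratio asymptotic to $\rho\log(1/\rho)$ as $\rho\to0$ [4]. Both matrices are applied with one FFT.

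The factor $(N/k)^\varepsilon$ cannot be replaced by a constant, by the lower bound of [14].

The choice of transform also matters. A matrix with $M$ rows and entries $\pm1$ maps the indicator vectors of $k$-sets to at most $(k+1)^M$ points. To recover half of them it needs $M\log(k+1)\ge\log\big(\frac12\binom Nk\big)$. Theorem 1 is therefore false for Hadamard matrices, although the two transforms both attain the Gaussian threshold under uniform selection.

### B. Butterfly Matrices

The gain in Theorem 2 can be obtained with orthonormal rows.

**Theorem 3.** *Let $\rho<\rho_c$. There is $\alpha_0<\delta(\rho)$ such that, for each $\alpha\in(\alpha_0,\delta(\rho))$, there are rates $\alpha_\pm$ with mean $\alpha$ and constants $c,C>0$ for which the following holds w.h.p.*

*(a) With the butterfly matrix (4), BP recovers $x^0$, and LASSO with $\lambda=\sigma_0$ has $\mathsf{mse}\le C\sigma_0^2$ for all $\sigma_0>0$.*

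*(b) With a Haar Type-A matrix or an i.i.d. Gaussian matrix of ratio $\alpha$, LASSO has $\mathsf{mse}\ge c$ for all $\lambda,\sigma_0>0$.*

*Proof:* See Appendix C. ∎

The matrix (4) has the form of one stage of a fast Hadamard or Fourier transform. It is the Haar model of sampling two halves of the spectrum at different rates. Its blocks are repeated along each block row, whereas those of [1] are independent, so Theorem 3 does not conflict with the formula there. It does show that the link between singular values and MSE discussed in [1], [15] does not extend to such matrices.

### C. Dense Signals

For dense signals there is a converse that covers all matrices. By (16) in Appendix B, $1-\delta(\rho)\sim\frac2\pi(1-\rho)^2$ as $\rho\to1$.

**Proposition 1.** *Suppose that BP succeeds w.h.p. for a sequence of real matrices of ratio $\alpha<1$, chosen independently of the signal. Then $1-\alpha\le(\frac2\pi+o(1))(1-\rho)^2$, where the $o(1)$ term depends only on $\rho$ and vanishes as $\rho\to1$.*

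*Proof:* See Appendix C. ∎

## V. Conclusion

The best matrix for $\ell_1$ recovery depends on the density of the signal.

- For very sparse signals, choosing the rows of the DFT removes the logarithmic factor.
- For real signals of density below $\rho_c$, two sampling rates already beat a Type-A matrix.
- Above $\rho_c$, the incoherent design is locally optimal among correlated Gaussian designs. As $\rho\to1$, it is optimal to leading order among all matrices.

These results have limits. The constant in Theorem 1 is far from practical, and its noise bound is in the $\ell_1$ norm. The gain in Theorem 3 is strict but may be small, and it is proved for Haar blocks only. We have not proved exact global optimality of the Donoho–Tanner threshold at any fixed density.

## Appendix A: Proof of Theorem 1

Fix an integer $D\ge\max(11,2/\varepsilon)$. In this appendix $C$ depends only on $D$. Constants $C_\eta$ may also depend on a small $\eta>0$, which is fixed in terms of $D$ in A.4.

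Let $\mathbb T=(\mathbb R/T\mathbb Z)^D$ with $T^D=Kk$, where the constant $K\ge6^D$ is fixed in A.2. Write $|t|$ for the sup-norm distance from $t$ to the origin. For $\ell\ge0$ put
$$r_\ell=2^{-\ell},\qquad k_\ell=2^{-10\ell}k,\qquad b_\ell=2^{(D+9)\ell},\qquad\mu_\ell=\eta\,8^{-\ell}.$$
The *design* consists of independent uniform variables $z\in\mathbb Z_N^D$ and $u_0,u_1,\ldots\in\mathbb T$.

### A.1 Embedding the Indices

Put $t_j=Tjz/N\in\mathbb T$, so that $t_j-t_{j'}=t_{j-j'}$. If $j\ne0$ has additive order $m$, then $t_j$ is uniform on the grid of spacing $T/m$. We claim that
$$\mathbb P(0<|t_j|\le r)\le(3r/T)^D\qquad(r>0).\tag{9}$$
If $r<T/m$, the event is empty. Otherwise each coordinate lies within $r$ of zero with probability at most $2r/T+1/m\le3r/T$.

Also $\mathbb P(t_j=0)=m^{-D}$, and at most $m$ indices have order $m$. Apply (9) with $r=TN^{-1/D}/6\ge(k/N)^{1/D}$ and take a union bound. The event
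$$\mathcal E=\{|t_j-t_{j'}|>(k/N)^{1/D}\text{ for all }j\ne j'\}$$
then fails with probability at most $2^{-D}+\sum_{m\ge2}m^{1-D}<0.01$.

### A.2 Assigning Levels

Fix $S$ with $|S|\le k$. Say that $j$ and $j'$ *collide at level* $\ell$ if
$$|t_j-t_{j'}-au_\ell|\le2r_\ell\quad\text{for some integer }|a|\le2b_\ell\text{ with }(j',a)\ne(j,0).$$
Let $S_0=S$. Let $S_{\ell+1}$ consist of those $j\in S_\ell$ that collide at level $\ell$ with some member of $S_\ell$, possibly $j$ itself. An index in $S_\ell\setminus S_{\ell+1}$ has *level* $\ell(j)=\ell$.

Collisions with $a=0$ are bounded by (9). For $a\neq0$, the point $au_\ell$ is uniform on $\mathbb T$ and independent of $(z,S_\ell)$. Counting ordered pairs and using $D\ge11$, we get
$$\mathbb E\big[|S_{\ell+1}|;\ \mathcal E,\ |S_\ell|\le2k_\ell\big]\le k^2\Big(\frac{6r_\ell}T\Big)^D+16k_\ell^2b_\ell\Big(\frac{4r_\ell}T\Big)^D\le\frac CK\,2^{-\ell}k_{\ell+1}.$$
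Fix $K$ so large that Markov's inequality gives
$$\mathbb P\big(\mathcal E,\ |S_\ell|\le2k_\ell,\ |S_{\ell+1}|>k_{\ell+1}\big)\le2^{-\ell}/200.\tag{10}$$
Thus, with probability at least $0.98$, the event $\mathcal E$ holds and $|S_\ell|\le k_\ell$ for all $\ell$. In that case every index of $S$ has a level.

When every index has a level, the cubes $Q_j=\{t:|t-t_j|\le r_{\ell(j)}\}$ are disjoint. Indeed, if $j\ne j'$ and $\ell(j)\le\ell(j')$, both indices lie in $S_{\ell(j)}$, so $|t_j-t_{j'}|>2r_{\ell(j)}$.

### A.3 Choosing the Frequencies

We first fix a deterministic window for each level. By Hoeffding's inequality and a union bound for uniform random points, there exist $\theta_1,\ldots,\theta_m\in[0,1)$, with $m=\lceil4\mu_\ell^{-2}\log(9b_\ell)\rceil$, such that
$$\Big|\frac1m\sum_{i=1}^me^{2\pi\mathrm ia\theta_i}\Big|\le\mu_\ell\qquad\text{for all integers }0<|a|\le b_\ell .$$
Let $\Theta$ be a uniformly chosen $\theta_i$ plus $H2^\ell\zeta/b_\ell$. Here $\zeta$ is independent and has a fixed smooth density supported in $[-1,1]$, and $H\ge1/\eta$ is a constant.

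Put $q_\ell(a)=\mathbb Ee^{2\pi\mathrm ia\Theta}$. Smoothness gives $|q_\ell(a)|\le C(H2^\ell|a|/b_\ell)^{-(D+12)}$, so the sum over $|a|>b_\ell$ is at most $CH^{-(D+12)}8^{-\ell}$. For $H=H(D,\eta)$ large enough,
$$q_\ell(0)=1,\qquad\max_{0<|a|\le b_\ell}|q_\ell(a)|\le\mu_\ell,\qquad\sum_{|a|>b_\ell}|q_\ell(a)|\le\mu_\ell.\tag{11}$$
The function $W_\ell(\theta)=\sum_aq_\ell(a)e^{-2\pi\mathrm ia\theta}$ is the density of $\Theta$ modulo one. It vanishes outside a set $\Gamma_\ell\subset\mathbb R/\mathbb Z$ of measure at most
$$2mH2^\ell/b_\ell\le C_\eta(\ell+1)2^{7\ell}/b_\ell .$$

Let $n_\ell=H2^{(1+1/D)\ell}$ and define
$$\Sigma=\bigcup_{\ell\ge0}\big\{\omega\in\mathbb Z^D:\ \|\omega\|_\infty\le Tn_\ell,\ \ \omega\cdot u_\ell/T\in\Gamma_\ell\big\},\qquad\Omega=\{\omega\cdot z\bmod N:\ \omega\in\Sigma\}.$$
These sets do not depend on $S$. For $\omega\ne0$, the variable $\omega\cdot u_\ell/T$ is uniform modulo one. Hence
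$$\mathbb E|\Omega|\le1+\sum_\ell(3Tn_\ell)^D|\Gamma_\ell|\le1+C_\eta k\sum_\ell(\ell+1)2^{-\ell}.$$
So $|\Omega|\le C_\eta k$ with probability at least $0.99$. When this bound fails, we replace $\Omega$ by $\{0\}$.

Let $V$ be the span of the functions $e^{2\pi\mathrm i\omega\cdot t/T}$ with $\omega\in\Sigma$. Unless $\Omega$ was replaced, each $v\in V$ gives a vector $(v(t_j))_{j\in\mathbb Z_N}$ in the range of $F_\Omega^H$.

### A.4 Constructing the Certificate

Assume that $\mathcal E$ holds, that every index of $S$ has a level, and that $\Omega$ was not replaced. This has probability at least $0.97$. We show that $\Omega$ certifies $S$.

Let $\psi(y)=\prod_{i=1}^D\exp(-y_i^2/(1-y_i^2))$ for $\|y\|_\infty<1$, and $\psi=0$ elsewhere. This function is smooth, with $\psi(0)=1$ and $\nabla\psi(0)=0$. Since $e^{-x}\le1/(1+x)$ for $x\ge0$, it satisfies $0\le\psi(y)\le1-\|y\|_\infty^2$ on the unit cube.

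Let $p=(p_j)_{j\in S}$ be a family of complex affine functions on $\mathbb R^D$, and let $\|p\|$ be the largest modulus of a coefficient. Define
$$f_p(t)=\sum_{j\in S}p_j(t-t_j)\,\psi\Big(\frac{t-t_j}{r_{\ell(j)}}\Big).$$
Write $\mathcal Jf$ for the family of first-order Taylor polynomials of $f$ at the points $t_j$, $j\in S$. The cubes are disjoint, so $\mathcal Jf_p=p$.

We claim that there is a linear map $p\mapsto v_p\in V$ with
$$\|v_p-f_p\|_{C^2}\le C\eta\|p\|.\tag{12}$$
Let $f$ be the part of $f_p$ that comes from level $\ell$. Then $\|f\|_{C^m}\le C2^{m\ell}\|p\|$ for $m\le3D+2$. Set
$$\tilde f(t)=\sum_{a\in\mathbb Z}q_\ell(a)f(t-au_\ell).$$
Indices of level $\ell$ do not collide, so the translates with $|a|\le b_\ell$ have disjoint supports. By (11),
$$\|\tilde f-f\|_{C^m}\le2\mu_\ell\|f\|_{C^m}.\tag{13}$$
In particular, $\|\tilde f-f\|_{C^2}\le C\eta2^{-\ell}\|p\|$. The Fourier coefficient of $\tilde f$ at $\omega$ is that of $f$ multiplied by $W_\ell(\omega\cdot u_\ell/T)$.

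Next fix a Schwartz function $\Phi$ on $\mathbb R^D$ whose Fourier transform is supported in $[-1,1]^D$ and equals one near zero. Let $v^{(\ell)}$ be the convolution of $\tilde f$ with $n_\ell^D\Phi(n_\ell\,\cdot)$. Then $v^{(\ell)}\in V$. The function $\Phi$ has integral one and all its higher moments vanish. Taylor's theorem and (13) therefore give
$$\|v^{(\ell)}-\tilde f\|_{C^2}\le Cn_\ell^{-3D}\|\tilde f\|_{C^{3D+2}}\le CH^{-3D}2^{-\ell}\|p\|\le C\eta2^{-\ell}\|p\|.$$
Summing over the levels proves (12), with $v_p=\sum_\ell v^{(\ell)}$.

Now let $s=(s_j)_{j\in S}$ be numbers of modulus one, viewed as constant affine functions. By (12), the map $p\mapsto\mathcal Jv_p$ is within $C\eta$ of the identity. For small $\eta$ it is invertible, so there is $p$ with $\mathcal Jv_p=s$ and $\|p-s\|\le C\eta$. The function
$$v_p-f_s=f_{p-s}+(v_p-f_p)$$
vanishes with its gradient at each $t_j$, $j\in S$. Its second derivatives on $Q_j$ are at most $C\eta r_{\ell(j)}^{-2}$, and its modulus outside the cubes is at most $C\eta$. Fix $\eta$ small enough. Taylor's theorem then gives
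$$|v_p(t)|\le1-\frac{|t-t_j|^2}{2r_{\ell(j)}^2}\ \text{ on }Q_j,\qquad|v_p(t)|\le\frac12\ \text{ outside the cubes.}$$

Consider the vector $v=(v_p(t_j))_{j\in\mathbb Z_N}$. It equals $s$ on $S$. By $\mathcal E$, its other entries have modulus at most $1-\frac12(k/N)^{2/D}\le1-\gamma$. It lies in the range of $F_\Omega^H$ and has $\|v\|_2\le\sqrt N$, so $|v^Hh|\le\sqrt N\|F_\Omega h\|_2$ for every $h$. Choosing $s$ to be the phases of $h_S$ gives (3). This proves (a).

### A.5 One Set for Almost All Supports

Let $S$ be a uniform $k$-set, independent of the design.

Adding one index $j_0$ to a set adds at most $1+2^{D+1}$ indices to its colliding part at level $\ell$, and removes none. To see this, note that each newly colliding $j\ne j_0$ satisfies $t_j-t_{j_0}=au_\ell+y$ with $|a|\le2b_\ell$ and $\|y\|_\infty\le2r_\ell$. Two such indices with $(a,y)$ in the same closed orthant would already collide with each other.

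Exchanging one element of $S$ therefore changes $|S_\ell|$ by at most $2\cdot2^{(D+2)\ell}$. Revealing the elements of $S$ one at a time gives a martingale whose increments obey the same bound. Take $\ell_*=\lfloor\log_2k/(2D+25)\rfloor$. For every design,
$$\operatorname{Var}_S|S_{\ell_*}|\le4k\,2^{(2D+4)\ell_*}\le4\cdot2^{-\ell_*}k_{\ell_*}^2.\tag{14}$$

Call a design *good* if $\mathcal E$ holds, $\Omega$ was not replaced, and $\mathbb P_S(|S_{\ell_*}|\le k_{\ell_*})\ge1/2$. By (10) and Markov's inequality, a design is good with probability at least $0.96$. For a good design and an independent copy $S'$ of $S$, (14) gives
$$\tfrac12\,\mathbb P_S(|S_{\ell_*}|>2k_{\ell_*})\le\mathbb P\big(|S_{\ell_*}|-|S'_{\ell_*}|>k_{\ell_*}\big)\le8\cdot2^{-\ell_*}.$$
Now sum (10) over $\ell\ge\ell_*$. The probability that the design is good and some index of $S$ has no level is at most $17\cdot2^{-\ell_*}$. Hence some good design assigns levels to all of $S$, except for a fraction $Ck^{-1/(2D+25)}$ of the sets $S$. By A.4, this proves (b). ∎

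## Appendix B: Proof of Theorem 2

### B.1 Scalar Identities and Part (c)

For $t>0$ define
$$m_n(t)=\rho\,\mathbb E(g-t)^n+2(1-\rho)\,\mathbb E[(g-t)^n;\,g>t].$$
The function minimized in (5) is $m_2$. We have $m_2'=-2m_1$ and $m_2''=2m_0>0$. Gaussian integration by parts gives $m_1=2(1-\rho)\varphi(t)-tm_0$, and $m_{n+1}=nm_{n-1}-tm_n$ for $n\ge1$. At $t=\tau$ this yields
$$m_1=0,\qquad m_0=m_2=\delta,\qquad m_3=-\tau\delta,\qquad m_4=(3+\tau^2)\delta,\tag{15}$$
and therefore
$$\tau\delta=2(1-\rho)\varphi(\tau),\qquad1-\delta=(1-\rho)(1-2\mathsf Q(\tau)).\tag{16}$$

The equation $m_1=0$ reads $\rho/(1-\rho)=2\mathbb E(g-\tau)_+/\tau$. Thus $\tau$ decreases from $\infty$ to $0$ as $\rho$ increases.

By (16), the left side of (8) equals $\tau^2/(1-\delta)$. It also equals $1+\tau^2(1-\mathbb Eu^2)$, where $u$ has density proportional to $e^{-\tau^2u^2/2}$ on $[-1,1]$. Since $\mathbb Eu^2$ decreases in $\tau$, this quantity increases strictly from $1$ to $\infty$. Part (c) follows. We also see that $\tau_c^2>2$, so $\alpha_c<1/3$.

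### B.2 The Threshold

Let $s\in\{0,\pm1\}^L$ have independent entries, each equal to $1$ or $-1$ with probability $\rho/2$ apiece. For $t\in[0,\infty)^L$, let $\mathcal F_s(t)$ be the set of $v$ with $v_p=t_ps_p$ when $s_p\ne0$, and $|v_p|\le t_p$ otherwise. With $\xi\sim\mathcal N(0,G)$ independent of $s$, put
$$\Delta(G,t)=\mathbb E\min_{v\in\mathcal F_s(t)}(\xi-v)^TG^{-1}(\xi-v).\tag{17}$$
The minimum is convex in $t$, because the constraint is jointly convex in $(v,t)$.

Let $S$ be the support of $x^0$, and define
$$\phi(h)=\sum_{i\in S}\operatorname{sign}(x^0_i)h_i+\|h_{S^c}\|_1 .\tag{18}$$
BP recovers $x^0$ if and only if the null space meets the cone $\{\phi\le0\}$ only at zero. Write $A=Z(G^{1/2}\otimes I_n)$ with $Z$ standard Gaussian. We apply Lemma 2 to $\ker Z$ and the image of this cone under $G^{1/2}\otimes I_n$. The polar of the image is generated by $(G^{-1/2}\otimes I_n)\partial\|x^0\|_1$.

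The squared distance from a standard Gaussian vector $g$ to this polar is a minimum over $\theta\ge0$ of a sum of $n$ i.i.d. convex functions of $\theta$. Their mean is $\Delta(G,\theta\mathbf 1)$, which tends to infinity with $\theta$. By the law of large numbers and convexity, the minimum divided by $N$ converges to
$$\delta_G(\rho)=L^{-1}\min_{\theta\ge0}\Delta(G,\theta\mathbf 1).$$
The minimum is at most $\|g\|_2^2$, so the convergence also holds after averaging over $g$. This proves (a).

Rescaling coordinates gives $\Delta(\Lambda R\Lambda,\theta\mathbf 1)=\Delta(R,\theta\Lambda^{-1}\mathbf 1)$. To prove (7), it therefore suffices to expand
$$\Delta^*(B)=\min_t\Delta(R,t),\qquad R=I+B,$$
and to check that the minimizer has positive entries.

### B.3 The Law of the Minimizer

Let $v$ attain the minimum in (17) with $G=R$. Put $h=R^{-1}(\xi-v)$ and $\Xi=\mathbb E[vh^T]$.

If $R=WW^T$, then $\Delta=\mathbb E\min_v\|g-W^{-1}v\|_2^2$. The envelope theorem, applied with $dW=\frac12\,dR\,R^{-1}W$, gives
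$$d\Delta=\operatorname{tr}(dR\,R^{-1}\Xi)-2\sum_p\Xi_{pp}\,dt_p/t_p.\tag{19}$$

The optimality conditions for $(h,v)$ do not involve $R$. When $s_p=0$, they require $h_p=0$ if $|v_p|<t_p$, and $h_pv_p\ge0$ otherwise. When $s_p\ne0$, the coordinate $h_p$ is free. Pairs with $v\in\mathcal F_s(t)$ that satisfy these conditions correspond bijectively to the points $\xi=Rh+v$.

Let $\mathcal A=\{p:|v_p|=t_p\}$. On each piece where $\mathcal A$ and $v_{\mathcal A}$ are fixed, the map $(h_{\mathcal A},v_{\mathcal A^c})\mapsto\xi$ has Jacobian $\det R_{\mathcal{AA}}$. Write $\mathbb E_0$ for expectation when $R=I$, with the same $t$, and put $\tilde B=R^{-1}-I$. The law of $(h,v)$ has the following density with respect to its law at $R=I$:
$$\mathcal L=\mathcal L_0\prod_{p<q}e^{-X_{pq}},\qquad X_{pq}=B_{pq}h_ph_q+\tilde B_{pq}v_pv_q,\tag{20}$$
$$\mathcal L_0=\frac{\det R_{\mathcal{AA}}}{\sqrt{\det R}}\exp\Big(-\frac12\sum_p\tilde B_{pp}v_p^2\Big)=1+O(\|B\|^2).$$

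Under $\mathbb E_0$, the *sites* $(h_p,v_p)$ are independent, and each is invariant under a change of sign. Call a function *even* if it is invariant under each of these sign changes. The factor $\mathcal L_0$ is even.

After rescaling $v_p$ by $t_p$, the domains of integration are fixed and the integrands have Gaussian decay. Hence $\Xi$ and $\Delta=\mathbb E[h^TRh]$ are smooth near $(B,t)=(0,\tau\mathbf 1)$, and we may expand under the integral.

At $B=0$ we have $\Delta=\sum_pm_2(t_p)$, with $m_2''>0$. The implicit function theorem and convexity give a unique minimizer $t(B)$ near $\tau\mathbf 1$, smooth in $B$. By (19) it satisfies
$$\mathbb E[v_ph_p]=0\qquad\text{for all }p.\tag{21}$$
Since $v_ph_p$ is even, (20) shows that its mean has no term linear in $B$. Thus $t(B)=\tau\mathbf 1+O(\|B\|^2)$.

At $R=I$ and $t=\tau\mathbf 1$, the sum $h+v$ at one site is standard Gaussian. Together with (15), this gives the single-site moments
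$$\begin{gathered}\mathbb E_0hv=\mathbb E_0hv^3=0,\qquad\mathbb E_0h^2=\delta,\qquad\mathbb E_0v^2=1-\delta,\\ \mathbb E_0h^2v^2=-\mathbb E_0h^3v=\tau^2\delta,\qquad\mathbb E_0h^4=(3+\tau^2)\delta.\end{gathered}\tag{22}$$

### B.4 The Quartic Term

Take $t=t(B)$. We show that
$$\Xi_{pq}=\kappa(\rho)B_{pq}^3+O(\|B\|^4)\qquad(p\ne q).\tag{23}$$

Expand $\Xi_{pq}=\mathbb E_0[v_ph_q\mathcal L]$ to third order in the variables $X$, and view each monomial as a multigraph on the sites. By sign symmetry, only graphs whose vertices of odd degree are exactly $p$ and $q$ contribute. With at most three edges, such a graph is either a path from $p$ to $q$, or the edge $pq$ together with a doubled edge.

For a path of length two or three, we may replace $\mathcal L_0$ by $1$ and $t$ by $\tau\mathbf 1$, at a cost $O(\|B\|^4)$. The expectation then factors over the sites. The path starts with $v$ and ends with $h$, while each edge joins $h$ to $h$ or $v$ to $v$. Some site therefore carries the factor $hv$, which has mean zero. So these paths contribute $O(\|B\|^4)$.

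Put $\mathcal L_1=\mathcal L_0(1+\frac12\sum_{i<j}X_{ij}^2)$. The triple edge has coefficient $-\frac16=-\frac12+\frac13$, so the remaining graphs give
$$\Xi_{pq}=-\mathbb E_0[v_ph_qX_{pq}\mathcal L_1]+\tfrac13\mathbb E_0[v_ph_qX_{pq}^3]+O(\|B\|^4).$$
For an even polynomial $f$, sign symmetry gives $\mathbb E_0[f\mathcal L_1]=\mathbb Ef+O(\|B\|^3)$. Therefore
$$\Xi_{pq}=-B_{pq}\mathbb E[v_ph_p\,h_q^2]-\tilde B_{pq}\mathbb E[v_qh_q\,v_p^2]+\tfrac13\mathbb E_0[v_ph_qX_{pq}^3]+O(\|B\|^4).\tag{24}$$

Let $f_q$ be $h_q^2$ or $v_q^2$, and put $\overline{f_q}=f_q-\mathbb E_0f_q$. By (21),
$$\mathbb E[v_ph_pf_q]=\mathbb E[v_ph_p\overline{f_q}]=\mathbb E_0[v_ph_p\overline{f_q}\,(\mathcal L_1-1)]+O(\|B\|^3).$$
Since $\mathcal L_1-1$ is of second order, we may now set $t=\tau\mathbf 1$. Both $v_ph_p$ and $\overline{f_q}$ are then centered, so only terms of $\mathcal L_1$ that involve both sites survive.

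At second order there are two such terms. One is $-B_{pq}^21_{p\in\mathcal A}1_{q\in\mathcal A}$, from the determinant. It contributes nothing, because $v_ph_p1_{p\in\mathcal A}=v_ph_p$ is centered. The other is $\frac12X_{pq}^2$.

Put $Y=h_ph_q-v_pv_q$, and note that $\tilde B_{pq}=-B_{pq}+O(\|B\|^2)$. Then (24) becomes $\Xi_{pq}=\kappa'B_{pq}^3+O(\|B\|^4)$, with
$$\kappa'=\tfrac12\mathbb E_0\big[v_ph_p\big(\overline{v_q^2}-\overline{h_q^2}\big)Y^2\big]+\tfrac13\mathbb E_0[v_ph_qY^3].$$
By (22) and independence, the first term is $-\tau^2\delta^2(\tau^2+\delta-2)$ and the second is $-\tau^2\delta^2(1-\frac23\tau^2)$. Their sum is $\kappa(\rho)$, which proves (23).

Finally, (19), (21) and (23) give, for $0\le\theta\le1$,
$$\frac d{d\theta}\Delta^*(\theta B)=\kappa(\rho)\,\theta^3\sum_{p\ne q}B_{pq}^4+O(\|B\|^5).$$
Integrating from $\Delta^*(0)=L\delta$ and dividing by $L$ proves (7). ∎

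## Appendix C: Proofs of Theorem 3 and Proposition 1

### C.1 Theorem 3(a)

We use a two-block form of the Gaussian comparison argument of [16], [17].

Take $L=2$ and $B_{12}=J$, with $J>0$ so small that $\Delta^*(B)<2\delta$. This is possible by Theorem 2. By symmetry and uniqueness, the minimizer is $t=(\theta,\theta)$ for some $\theta>0$.

For a pair $a=(a_1,a_2)$ write $a_\pm=(a_1\pm a_2)/\sqrt2$, and let $\beta_\pm=\sqrt{1\pm J}$. In (17) we have $\xi_\pm=\beta_\pm g_\pm$, where $g_\pm$ are independent standard Gaussians. For the minimizing $v$, put $d_\pm=\mathbb E(g_\pm-v_\pm/\beta_\pm)^2$. Then $d_++d_-=\Delta^*(B)$. Define
$$\alpha_0=\Delta^*(B)/2,\qquad\alpha_\pm=d_\pm+\alpha-\alpha_0 .$$
Both rates lie in $(0,1)$, since they are positive and their sum is less than $2\alpha_c<1$.

Realize $U_q=(Z_qZ_q^T)^{-1/2}Z_q$, for $q=\pm$, with independent standard Gaussian matrices $Z_q$. Condition on $x^0$. For unit vectors $h\in\mathbb R^n\times\mathbb R^n$ and $u_q\in\mathbb R^{\lfloor\alpha_qn\rfloor}$, define
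$$X_{h,u}=\sum_q\beta_q\big(u_q^TZ_qh_q+\zeta_q\|h_q\|_2\big),\qquad Y_{h,u}=\sum_q\beta_q\big(\|h_q\|_2\,u_q^Tg'_q-g_q^Th_q\big).$$
Here the scalars $\zeta_q$ and the vectors $g_q,g_q'$ are independent standard Gaussians. The covariance of $X$ exceeds that of $Y$ by
$$\sum_q\beta_q^2\big(\|h_q\|_2\|h'_q\|_2-h_q^Th'_q\big)(1-u_q^Tu'_q)\ge0,$$
with equality when $h=h'$. So Lemma 3 applies.

Choose $v$ as in (17), separately for each of the $n$ pairs of coordinates. Then $\theta\phi(h)\ge v^Th$, with $\phi$ as in (18). By the law of large numbers and $\alpha_q>d_q$, w.h.p. every unit vector $h$ satisfies
$$\theta\phi(h)+\max_uY_{h,u}\ge\sum_q\beta_q\|h_q\|_2\big(\|g'_q\|_2-\|g_q-v_q/\beta_q\|_2\big)\ge c\sqrt N.$$
By Lemma 3, the same lower bound holds w.h.p. for $X$. The event $\{\zeta_+\le0,\ \zeta_-\le0\}$ has probability $1/4$ and is independent of the matrices and the signal. It follows that w.h.p.
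$$\theta\phi(h)+\sum_q\beta_q\|Z_qh_q\|_2\ge c\sqrt N\,\|h\|_2\qquad\text{for all }h.$$

W.h.p. $\|Z_q\|\le3\sqrt n$, so $\|Z_qh_q\|_2\le3\sqrt n\,\|U_qh_q\|_2$. Also $\phi(h)\le\|x^0+h\|_1-\|x^0\|_1$. Hence
$$c\sqrt N\|h\|_2\le\|x^0+h\|_1-\|x^0\|_1+C\sqrt N\|Ah\|_2\qquad\text{for all }h.$$
This gives exact recovery by BP. For LASSO, apply Lemma 1 with $\lambda=\sigma_0$, using that $\|w\|_2\le\sqrt N$ w.h.p. ∎

### C.2 Theorem 3(b)

Both ensembles have a uniformly distributed null space. Consider the closed convex cone
$$\mathcal C_\epsilon=\{h:\phi(h)+\epsilon N\|h\|_\infty\le0\}.$$
Let $g$ be standard Gaussian, and let $v$ be its projection onto $t\,\partial\|x^0\|_1$, where $t>\tau$. Each coordinate of $g-v$ contributes $m_1(t)<0$ to the mean of $\phi$. Its second moment is $m_2(t)$, and its covariance with $g_i$ is $m_0(t)$. As $t\downarrow\tau$, we have $m_0^2/m_2\to\delta>\alpha$.

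Fix $t$ close to $\tau$ and truncate the coordinates of $g-v$ at a large constant. This gives a vector $h$ with bounded i.i.d. coordinates such that $\mathbb E\phi(h)<0$ and $(\mathbb Eg_ih_i)^2/\mathbb Eh_i^2>\alpha$. For small $\epsilon>0$, w.h.p. $h\in\mathcal C_\epsilon$ and $(g^Th)^2/\|h\|_2^2\ge(\alpha+c)N$, with $g^Th>0$. The last ratio is a lower bound for the squared norm of the projection of $g$ onto $\mathcal C_\epsilon$. By Lemma 2, w.h.p. $\mathcal C_\epsilon$ contains a nonzero null vector $h^*$.

Scale it so that $\|h^*\|_\infty=r:=\epsilon/4$. W.h.p. at most $rN$ entries satisfy $0<|x_i^0|<r$. Therefore
$$\|x^0+h^*\|_1-\|x^0\|_1\le\phi(h^*)+2r^2N\le-\epsilon^2N/8 .$$
Every LASSO solution satisfies $\|\hat x\|_1\le\|\hat x+h^*\|_1$, because $Ah^*=0$. The triangle inequality now gives $\|\hat x-x^0\|_1\ge\epsilon^2N/16$. Hence $\mathsf{mse}\ge(\epsilon^2/16)^2$. ∎

### C.3 Proposition 1

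Let $\Pi$ be the orthogonal projection onto a subspace of $\ker A$ of dimension $N-M=\nu N$. Put $s=\operatorname{sign}(x^0)$. Recovery implies $\phi(-\Pi s)\ge0$, and always $\phi(-\Pi s)\ge-N$. Hence $\mathbb E\phi(-\Pi s)\ge-o(N)$.

Let $e$ have independent uniform $\pm1$ entries. We have $\mathbb Es^T\Pi s=\rho\nu N$. By Jensen's inequality, replacing the zeros of $s$ by independent signs can only increase the mean of $|(\Pi s)_i|$. Therefore
$$\rho\nu N\le(1-\rho)\,\mathbb E\|\Pi e\|_1+o(N).\tag{25}$$

Call $i$ *heavy* if $\Pi_{ii}>\nu^{2/3}$, and *light* otherwise. The heavy rows contribute at most $\sum_{i\text{ heavy}}\Pi_{ii}^{1/2}\le\nu^{2/3}N$ to $\mathbb E\|\Pi e\|_1$.

For light $i$, let $a_i$ and $b_i$ be the sums of $\Pi_{ij}^2$ over light and heavy $j$, respectively. If $j$ is light, then $|\Pi_{ij}|\le\nu^{2/3}$. By Lemma 4, the light signs may be replaced by standard Gaussians at a cost $\nu^{2/3}$. By Jensen's inequality, replacing each heavy sign by $\sqrt{\pi/2}$ times a standard Gaussian does not decrease the mean. Since $\pi/2<2$,
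$$\mathbb E|(\Pi e)_i|\le\sqrt{2/\pi}\,\sqrt{a_i+2b_i}+\nu^{2/3}.$$
The symmetry of $\Pi$ gives $\sum_{i\text{ light}}(a_i+2b_i)\le\sum_{i,j}\Pi_{ij}^2=\nu N$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\Pi e\|_1\le N\big(\sqrt{2\nu/\pi}+2\nu^{2/3}\big).$$
Insert this in (25) and let $N\to\infty$. With $\nu=1-\alpha$, we obtain $\rho\sqrt\nu\le(1-\rho)(\sqrt{2/\pi}+2\nu^{1/6})$. This forces $\nu\to0$ as $\rho\to1$, and the claim follows. ∎

## Appendix D: Mathematical Tools

**Lemma 1.** *Every solution of (2) satisfies, for all $a\ge0$,*
$$\|\hat x\|_1-\|x^0\|_1+2a\|A(\hat x-x^0)\|_2\le(\sigma_0\|w\|_2+\lambda a)^2/\lambda .$$

*Proof:* Put $r=\|y-A\hat x\|_2$ and $e=\sigma_0\|w\|_2$. By optimality and the triangle inequality, the left side is at most $(e^2-r^2)/\lambda+2a(r+e)$. Maximize over $r$. ∎

**Lemma 2** (Amelunxen, Lotz, McCoy and Tropp [3]). *Let $\mathcal C\subset\mathbb R^N$ be a closed convex cone with polar $\mathcal C^\circ$. For a standard Gaussian vector $g$, put $d=\mathbb E\|\mathrm{Proj}_{\mathcal C}\,g\|_2^2=\mathbb E\operatorname{dist}^2(g,\mathcal C^\circ)$. Fix $c>0$. As $N\to\infty$, the probability that a uniformly random subspace of codimension $M$ meets $\mathcal C\setminus\{0\}$ tends to zero if $M\ge d+cN$, and to one if $M\le d-cN$.*

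**Lemma 3** (Gordon [16]). *Let $X$ and $Y$ be continuous centered Gaussian processes on a product of two compact sets. Suppose that $\mathbb EX_{h,u}X_{h',u'}\ge\mathbb EY_{h,u}Y_{h',u'}$, with equality whenever $h=h'$. Then for every continuous $f$ and every real $c$,*
$$\mathbb P\big(\min_h\max_u(X_{h,u}+f(h))\ge c\big)\ge\mathbb P\big(\min_h\max_u(Y_{h,u}+f(h))\ge c\big).$$

**Lemma 4** (mean central limit theorem [18]). *Let $e_j$ be independent uniform signs, let $g_j$ be independent standard Gaussians, and let $c_j$ be real numbers. For every $1$-Lipschitz $f$,*
$$\Big|\mathbb Ef\Big(\sum_jc_je_j\Big)-\mathbb Ef\Big(\sum_jc_jg_j\Big)\Big|\le\max_j|c_j| .$$
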